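# Sequential Projection Estimation in High-Dimensional Cox Model with Unbounded Relative Risks

Claude

*Autonomous unpublished manuscript*

**Summary.** We study inference for a low-dimensional coefficient in a Cox model with $n$ subjects, $p$ covariates and $d_0$ nonzero coefficients. The available normal limits rely on bounded relative risks or on a compatibility condition. We show that the latter fails once many more than $(\log n)^2$ coefficients are of constant size. We then construct an estimator that needs neither assumption. Under the usual condition $d_0\log p=o(\sqrt n)$ and an overlap condition, it is root-$n$ consistent and asymptotically normal. For time-independent nuisance covariates, the log relative risks may be of any order $o(n)$. This order is sharp: if they may be of larger order than $n$, no estimator is uniformly root-$n$ consistent. The main tool is a finite-sample martingale approximation of the score, which holds even for dependent subjects. The estimator is not computable in polynomial time.

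**Keywords:** Exponential weights; High-dimensional nuisance parameters; Minimax lower bound; Oracle inequality; Signal strength

## 1 Introduction

Survival studies often record thousands of covariates, while the scientific question concerns only one or two. In the Cox model (Cox, 1972), the other coefficients then form a high-dimensional nuisance parameter. If many of them are appreciable, the relative risks of the subjects differ by many orders of magnitude. It is natural to ask how large these differences can be before root-$n$ inference becomes impossible.

Tibshirani (1997) introduced the lasso for the Cox model, and Huang et al. (2013) and Kong and Nan (2014) bounded its error. Most inference methods follow the bias corrections of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Fang et al. (2017) and Kong et al. (2021) assumed a bounded linear predictor and a sparse projection or inverse information matrix. Yu et al. (2021) assumed compatibility and a sparse inverse information matrix, and their bounds involve constants exponential in the $\ell_1$ norm of the coefficients. Xia et al. (2023) allowed a dense inverse when $p<n$, again with a bounded linear predictor. Fan et al. (2026) combined the lasso with a propensity score model.

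Our starting point is Theorem 3 of Zhang, Huang and Sun (2022). It gives asymptotic normality of a cross-validated projection estimator when $d_0\log p=o(\sqrt n)$, the covariates are bounded and the compatibility factor is bounded away from zero. Its proof also uses selection consistency. That work was motivated by models with many sizeable coefficients. However, if the nonzero coefficients all equal one, the compatibility factor is at most $(2+\log n)/\sqrt{d_0}$ for every design (Proposition 2). For such coefficients the theorem therefore covers only $d_0=O(\log^2n)$.

In this paper we extend asymptotic normality to essentially the whole range of signal strengths in which root-$n$ estimation is possible. The results differ from earlier ones in three ways. First, for time-independent nuisance covariates, the admissible log relative risks grow from $O(1)$ to $o(n)$, and a lower bound shows that the order $n$ cannot be exceeded. Second, we need no compatibility or eigenvalue condition, no selection consistency and no sparse projection. We assume instead that the covariate of interest is not determined by the other covariates and the failure time. Third, our bound on the bias of the score is non-asymptotic and does not require independent subjects.

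The construction combines several known devices.

- The initial forecast is a sparse exponentially weighted mixture (Yang and Barron, 1999; Gerchinovitz, 2013), assessed by its prequential likelihood (Dawid, 1984).
- The effect of interest is removed by an exponential factor, as in estimating equations for multiplicative models (Robins et al., 1992).
- The projection uses the multiplicative update of Cesa-Bianchi et al. (2007), in the spirit of defensive forecasting (Vovk et al., 2005). In linear and partially linear models, predictable bias corrections appear in Deshpande et al. (2023), and balancing over a nonlinear class appears in Gu et al. (2026).
- A small added noise limits overfitting, as in adaptive data analysis (Feldman and Steinke, 2018).

Section 2 gives the model and the method. Section 3 contains the non-asymptotic bounds, the normal limit and the lower bound. Section 4 treats an example, and Section 5 discusses limitations. The proofs are in the Appendix.

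## 2 Model and method

### 2.1 Model

As in Andersen and Gill (1982), let $(N_1,\dots,N_n)$ be a multivariate counting process on $[0,\tau]$ whose compensator with respect to a filtration $\{\mathcal F_t\}$ satisfies

$$d\Lambda_i(t)=Y_i(t)\exp\{\beta_0^{\rm T}X_i(t)+\eta_0^{\rm T}Z_i(t)\}\lambda_0(t)\,dt. \tag{2.1}$$

Here $\beta_0\in\mathbb R^d$ is of interest, $d$ is fixed, $\eta_0\in\mathbb R^q$, and the baseline hazard $\lambda_0$ is unknown. We call $X_i$ the exposure. The processes $Y_i\in\{0,1\}$, $X_i$ and $Z_i$ are adapted and left-continuous with right limits. Each subject fails at most once and then leaves the risk set. A recurrent event process can be stopped at its first event.

Put $V_i=(X_i^{\rm T},Z_i^{\rm T})^{\rm T}$, $\theta_0=(\beta_0^{\rm T},\eta_0^{\rm T})^{\rm T}$, $p=d+q$, and

$$d_0=\max(1,\|\theta_0\|_0),\qquad k=d_0\log(pn).$$

The whole model may change with $n$. We describe the method for $d=1$ and return to general $d$ at the end of this section.

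Consider a group of $m$ subjects. Let $T_1<\dots<T_J$ be its observed failure times, let $i_j$ be the subject who fails at $T_j$, and put $X_{ji}=X_i(T_j)$. Given $j$, sums over subjects run over the members of the group at risk at $T_j$. For any array $g_{ji}$, we write $g_{(j)}=g_{j,i_j}$ for the entry of the failing subject. Define

$$w_{ji}(\eta)=\frac{\exp\{\eta^{\rm T}Z_i(T_j)\}}{\sum_{i'}\exp\{\eta^{\rm T}Z_{i'}(T_j)\}},\qquad 
\pi_{ji}=\frac{w_{ji}(\eta_0)e^{\beta_0X_{ji}}}{\sum_{i'}w_{ji'}(\eta_0)e^{\beta_0X_{ji'}}}. \tag{2.2}$$

Then $P(i_j=i\mid\mathcal F_{T_j-})=\pi_{ji}$ on $\{j\le J\}$ (Brémaud, 1981, Chapter II).

### 2.2 Sequential projection method

Split the sample at random into groups $I_0,\dots,I_L$ of size $m=\lfloor n/(L+1)\rfloor$. Each group is analysed with its own risk sets. Let $K$ be the constant in Condition (C.1) below.

*Stage 1.* Let $\mathcal G=\{\eta\in(n^{-K-2}\mathbb Z)^q:\|\eta\|_\infty\le n^K\}$, with prior probabilities $\nu(\eta)\propto(pn)^{-(2K+4)\|\eta\|_0}$. For a trial value $\beta\in[-K,K]$, put $a_j=e^{-K-\beta X_{(j)}}$ and define probability weights and forecasts by

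$$\nu_j(\eta)\propto\nu(\eta)\prod_{l<j}w_{(l)}(\eta)^{a_l},\qquad \tilde w_{ji}=\sum_{\eta\in\mathcal G}\nu_j(\eta)w_{ji}(\eta). \tag{2.3}$$

Let $\tilde\pi_{ji}(\beta)$ be $\tilde w_{ji}e^{\beta X_{ji}}$, normalized to sum to one over $i$. The initial estimator $\tilde\beta$ maximizes $\prod_j\tilde\pi_{(j)}(\beta)$ in the group $I_0$, over $\beta\in\mathcal B=n^{-1}\mathbb Z\cap[-K,K]$.

*Stage 2.* In each of $I_1,\dots,I_L$, compute (2.3) with $\beta=\tilde\beta$. The role of the nuisance scores is played by the bounded arrays

$$\phi_{ji}(\eta)=\frac{w_{ji}(\eta)-\tilde w_{ji}}{w_{ji}(\eta)+\tilde w_{ji}}.$$

The *test arrays* $f$ are the zero array, with prior mass $\omega(0)=1/2$, and the arrays $\pm\phi(\eta)$ for $\eta\in\mathcal G$, with mass $\nu(\eta)/4$ each. Let $\psi(x)=\max\{-2,\min(x,2)\}$. Let $\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables, generated separately for each group. For $j=1,\dots,J$, perform three steps.

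(i) Update the probability weights of the test arrays and form the projection:

$$\omega_j(f)\propto\omega(f)\prod_{l<j}\{1+r_{(l)}f_{(l)}/4\},\qquad \mu_{ji}=\frac mL\sum_f\omega_j(f)f_{ji}. \tag{2.4}$$

(ii) Put $F_j(c)=\sum_i\tilde w_{ji}e^{\beta X_{ji}}\psi(X_{ji}-\mu_{ji}-c)$. This function is continuous and nonincreasing, so $c=LF_j(c)$ has a unique solution $c_j$. Let $\tilde c_j$ be $c_j+L^{-2}\xi_j$, truncated to $[-2e^KL,2e^KL]$.

(iii) Define the residuals and scores

$$r_{ji}=\psi(X_{ji}-\mu_{ji}-\tilde c_j),\qquad \bar r_j=F_j(\tilde c_j),\qquad s_{ji}=r_{ji}-e^{-\beta X_{ji}}\bar r_j. \tag{2.5}$$

Summing over all failures in $I_1,\dots,I_L$, let $U=\sum s_{(j)}$, $A=\sum s_{(j)}X_{(j)}$ and $B=\sum s_{(j)}^2$. The estimator and its variance estimate are

$$\hat\beta=\tilde\beta+A^{-1}U,\qquad \hat\Sigma=nA^{-1}BA^{-1}, \tag{2.6}$$

with any convention if $A$ is singular.

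For $d>1$, apply both stages to each coordinate $u$ of the exposure, using the same groups and appending the other coordinates to $Z$. Add the test arrays $\pm n^{-1/2}X_{ji,u'}$ for $u'\ne u$. They share equally a prior mass of $1/4$, taken from the zero array. In (2.6), $A$ is now the diagonal part of $\sum s_{(j)}X_{(j)}^{\rm T}$, and $B=\sum s_{(j)}s_{(j)}^{\rm T}$.

The reason for this design is as follows. With strong signals, only a small part of each risk set carries appreciable hazard, so the nuisance scores cannot be balanced within one risk set. The update (2.4) balances them across failures. It sees the exposures of surviving subjects only through the noisy numbers $\tilde c_j$, and so it cannot project away the information about $\beta_0$.

## 3 Theoretical results

### 3.1 Non-asymptotic oracle inequality

In this subsection $d=1$, and we make only the following assumption.

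(C.1) For a known constant $K\ge2$, we have $\|X_i(t)\|_\infty\le1$, $\|\beta_0\|_\infty\le K$, $\|Z_i(t)\|_\infty\le n^K$, $\|\eta_0\|_\infty\le n^K$ and $d_0\le n$.

The polynomial bounds serve only to make $\mathcal G$ a sufficiently fine finite grid. Throughout, $n\ge2$, and $C$ denotes positive constants that depend only on $K$ and $d$. The next two theorems concern one group of $m\le n$ subjects, a nonrandom trial value $\beta\in[-K,K]$ and any $L\ge1$.

**Theorem 1** *Assume (C.1), and let $h_j^2=\sum_i\{\tilde w_{ji}^{1/2}-w_{ji}(\eta_0)^{1/2}\}^2$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$\sum_{j\le J}h_j^2\le C\{k+m(\beta-\beta_0)^2+x\}.$$

**Theorem 2** *Assume (C.1). There is a martingale $(M_l)$, with $M_0=0$ and increments bounded by $C$, such that for every $x>0$, with probability at least $1-4e^{-x}$,*

$$\max_{l\le J}\Big|\sum_{j\le l}s_{(j)}\{1+(\beta-\beta_0)X_{(j)}\}-M_l\Big|\le C\{k+L^2+m(\beta-\beta_0)^2+x\}.$$

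Neither bound involves the size of the relative risks or the correlations between covariates. The covariates may also depend on the past of all subjects. One consequence is a test that is valid in this generality.

**Corollary 1** *Assume (C.1). Compute (2.3)–(2.5) on the whole sample with $\beta=\beta_0$. Let $B_*$ be nonrandom with $k+L^2=o(B_*^{1/2})$. Reject if $\sum_{j\le l}s_{(j)}^2\ge B_*$ for some $l$ and, at the first such $l$, $|\sum_{j\le l}s_{(j)}|>z_{\alpha/2}B_*^{1/2}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. Then the rejection probability is at most $\alpha+o(1)$.*

### 3.2 Asymptotic normality

For $d=1$, let $\mathcal Z_i$ be generated by the paths of $N_i$, $Y_i$ and $Y_iZ_i$, and put

$$v_i=\operatorname{Var}\Big(\int_0^\tau X_i\,dN_i\;\Big|\;\mathcal Z_i\Big),\qquad \mathcal I=Ev_1.$$

For $d>1$, define $\mathcal I_u$ in the same way for coordinate $u$, with the other coordinates appended to $Z$. For a group of $m$ subjects, let $\rho(m)=m^{-1}E\sum_j\pi_{(j)}$. We add two assumptions.

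(C.2) The subjects are independent and identically distributed, and $\liminf_n\min_u\mathcal I_u>0$.

(C.3) $\rho(n)\to0$.

Condition (C.2) is an overlap condition. It places no model on the exposure given the other covariates. Condition (C.3) says that a typical failing subject carries a vanishing share of the total hazard of the risk set.

**Theorem 3** *Suppose that (C.1)–(C.3) hold and $n^{-1/2}d_0\log p=o(1)$. Let $L\to\infty$ with*

$$L\le n^{1/12},\qquad Lk=o(\sqrt n),\qquad L^6\rho(m)\to0. \tag{3.1}$$

*These requirements are met whenever $L$ grows slowly enough. Then*

$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,I_d),\qquad \hat\Sigma_{uu}\le\mathcal I_u^{-1}+o_P(1),\quad u=1,\dots,d.$$

To interpret the variance, take $d=1$. Then $\mathcal I$ is the minimum of $E\int\{X_1(t)-g\}^2dN_1(t)$ over all $\mathcal Z_1$-measurable $g$. For time-independent covariates, this is the information in the continuously stratified Cox model (Sasieni, 1992). The partial information in the true submodel is the same minimum over $g=a(t)+h^{\rm T}Z_1(t)$, with $h$ supported on the support of $\eta_0$. The two agree when the conditional mean of the exposure at failure has this form. An example is a randomized exposure that affects neither failure nor censoring.

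### 3.3 The admissible signal strength

We first verify the conditions for right-censored data.

**Proposition 1** *Assume (C.1), and let the subjects be independent, identically distributed and right-censored, so that each $Y_i$ is nonincreasing.*

*(a) If $|\eta_0^{\rm T}Z(t)|\le R$ for all $t$, then $\rho(m)\le Ce^{2R}(1+\log m)/m$.*

*(b) If $Z$ is time-independent, then $\rho(m)\le P(|\eta_0^{\rm T}Z|>R)+C(R/m)^{1/2}$ for every $R\ge1$.*

*(c) Suppose that $V$ is time-independent, and that the censoring time is independent of the failure time and $X$ given $Z$. Suppose also that, for some $\epsilon>0$, $P\{N(\tau)=1\}\ge\epsilon$ and $\operatorname{Var}(X_u\mid X_{-u},Z)\ge\epsilon$ for all $u$. Then each $\mathcal I_u$ is bounded below by a positive constant depending only on $\epsilon$ and $K$.*

By (a), bounded relative risks imply (C.3). Parts (b) and (c) give the following case of Theorem 3.

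**Corollary 2** *In the setting of Proposition 1(c), with $\epsilon$ fixed, the conclusions of Theorem 3 hold if*

$$d_0\log p=o(\sqrt n)\qquad\text{and}\qquad \eta_0^{\rm T}Z=o_P(n).$$

If $k\le n^{1/2-\delta}$ and $|\eta_0^{\rm T}Z|\le n^{1-\delta}$ for some $\delta>0$, one may take $L=\lceil\log n\rceil$. The order $n$ in Corollary 2 cannot be raised, even with a single nuisance covariate whose coefficient is known.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $n\le R\le n^2$, $d=q=1$ and $\eta_0=-R$, with censoring only at $\tau=2$. There is a law of time-independent covariates, with $X$ uniform on $\{-1,1\}$ and independent of $Z\in[0,1]$, such that every estimator $\check\beta$ satisfies*

$$\sup P\big\{|\check\beta-\beta_0|\ge c_0n^{-1/2}(R/n)^{1/4}\big\}\ge1/4.$$

*The supremum is over $|\beta_0|\le1/2$ and baseline hazards with $P\{N(\tau)=1\}\ge1/3$.*

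These models satisfy every assumption of Corollary 2 except the bound on $\eta_0^{\rm T}Z$.

## 4 An example

We report no simulations. Instead we examine a growing version of the simulation design of Zhang, Huang and Sun (2022), in which 10 or 15 nuisance coefficients equal one. Let $\ell$ be the negative log partial likelihood of the whole sample, divided by $n$. Their compatibility factor $\kappa$ is the infimum of $d_0^{1/2}\{b^{\rm T}\ddot\ell(\theta_0)b\}^{1/2}/\|b_S\|_1$ over a cone containing all nonzero vectors supported on $S$, where $S$ contains the support of $\theta_0$.

**Proposition 2** *For every data set and $\theta_0\neq0$, we have $\kappa\le d_0^{1/2}(2+\log n)/\|\theta_0\|_1$. Moreover, every minimizer of $\ell(\theta)+\lambda\|\theta\|_1$ has $\ell_1$ norm at most $\lambda^{-1}\log n$.*

Take $p=n^2$ independent covariates, uniform on $[-1,1]$. Let $\lambda_0=1$, and let censoring be independent and uniform on $[0,5]$. Suppose that $d_0=\lfloor n^{0.4}\rfloor$ coefficients equal one. Then $\kappa\to0$, so the compatibility condition fails. By symmetry, $\theta_0^{\rm T}V\ge0$ with probability $1/2$, so the failure probability is bounded below and Corollary 2 applies.

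The corollary still applies if the nonzero nuisance coefficients are increased to $\sqrt n$. In that case $\|\theta_0\|_1\asymp n^{0.9}$, whereas the lasso with $\lambda\asymp(n^{-1}\log p)^{1/2}$ has $\ell_1$ norm $O\{(n\log n)^{1/2}\}$. The usual initial estimator is then inconsistent.

## 5 Concluding remarks

For time-independent covariates, root-$n$ normal inference in the sparse Cox model survives log relative risks of order $o(n)$, and it is impossible in general beyond order $n$. The sparsity requirement is the same as in Zhang, Huang and Sun (2022). It has the order known to be necessary in linear regression with unknown design (Cai and Guo, 2017).

Several limitations remain. First, the mixtures (2.3) and (2.4) have exponentially many terms, and we have no polynomial-time version. Second, overlap neither implies nor follows from compatibility. It excludes an exposure that is an exact nonlinear function of the other covariates. Third, the bound $\mathcal I^{-1}$ can exceed the oracle variance available under selection consistency. Finally, we have not settled the boundary case in which the log relative risks are exactly of order $n$.

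## 6 Appendix

We take $d=1$ until Step 4 of the proof of Theorem 3. The arguments before that step apply to each coordinate when $d>1$.

Write $w^0=w(\eta_0)$ and $b=\beta-\beta_0$. Then $\pi_{ji}=\gamma_jw^0_{ji}e^{\beta_0X_{ji}}$ with $e^{-K}\le\gamma_j\le e^K$. Let $E_j$ be conditional expectation given $\mathcal F_{T_j-}$ and all the noise variables. Every array with first index $j$ is measurable for this conditioning, so $E_jg_{(j)}=\sum_i\pi_{ji}g_{ji}$. Summands with $j>J$ are taken to be zero.

Suppose that $\zeta_j$ is known after the $j$th failure and $|\zeta_j|\le a$. From $e^y\le1+y+y^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-x}$,

$$\sum_{j\le l}(\zeta_j-E_j\zeta_j)\le a^{-1}\sum_{j\le l}E_j\zeta_j^2+ax\qquad\text{for all }l. \tag{6.1}$$

Let $\eta^*\in\mathcal G$ be obtained by rounding $\eta_0$ towards zero, so that $|(\eta^*-\eta_0)^{\rm T}Z_i(t)|\le1/n$. The grid has at most $(2qn^{2K+2})^l$ points with $l$ nonzero entries, so the normalizing constant of $\nu$ is at most 2. Hence

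$$|\log\{w_{ji}(\eta^*)/w^0_{ji}\}|\le2/n,\qquad -\log\nu(\eta^*)\le Ck. \tag{6.2}$$

**Proof of Theorem 1.** Put $y_j=\tilde w_{(j)}/w^0_{(j)}$. Since $0<a_j\le1$, Jensen's inequality gives $\sum_\eta\nu_j(\eta)w_{(j)}(\eta)^{a_j}\le\tilde w_{(j)}^{a_j}$. Multiplying over $j$ yields $\nu(\eta^*)\prod_jw_{(j)}(\eta^*)^{a_j}\le\prod_j\tilde w_{(j)}^{a_j}$. By (6.2),

$$-\sum_ja_j\log y_j\le Ck. \tag{6.3}$$

Next, $y^a\le1+a(y-1)$ for $0<a\le1$. Together with the Cauchy–Schwarz inequality, this gives

$$\begin{aligned}E_jy_j^{a_j/2}&\le1+e^{-K}\gamma_j\sum_ie^{-bX_{ji}}(w^0_{ji})^{1/2}\{\tilde w_{ji}^{1/2}-(w^0_{ji})^{1/2}\}\\&\le1+e^{-K}\gamma_j(-h_j^2/2+C|b|h_j)\\&\le\exp(-e^{-2K}h_j^2/4+Cb^2).\end{aligned}$$

Therefore $E\exp\sum_j\{(a_j/2)\log y_j+e^{-2K}h_j^2/4-Cb^2\}\le1$. The result follows from (6.3) and Markov's inequality. $\square$

**Proof of Theorem 2.** Because $x\psi(x)\ge\psi(x)^2$,

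$$r_{(j)}\{\mu_{(j)}+\tilde c_j\}\le r_{(j)}X_{(j)}-r_{(j)}^2\le1/4. \tag{6.4}$$

In particular, $r_{(j)}\mu_{(j)}\le CL$. The normalizing constants in (2.4) telescope, so for every test array $f$ and every $l$,

$$\omega(f)\prod_{j\le l}\{1+r_{(j)}f_{(j)}/4\}\le\prod_{j\le l}\{1+Lr_{(j)}\mu_{(j)}/(4m)\}.$$

Using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, we obtain

$$\sum_{j\le l}r_{(j)}f_{(j)}\le\frac Lm\sum_{j\le l}r_{(j)}\mu_{(j)}+\sum_{j\le l}f_{(j)}^2-4\log\omega(f). \tag{6.5}$$

Let $\phi^0=\phi(\eta_0)$. Since $\phi(\eta)=\tanh[\frac12\log\{w(\eta)/\tilde w\}]$, (6.2) gives $|\phi(\eta^*)-\phi^0|\le1/n$. Taking $f=\pm\phi(\eta^*)$ in (6.5) therefore gives

$$\max_l\Big|\sum_{j\le l}r_{(j)}\phi^0_{(j)}\Big|\le2\sum_j(\phi^0_{(j)})^2+C(k+L^2). \tag{6.6}$$

Let $M$ have increments $\delta_j=s_{(j)}e^{bX_{(j)}}-E_j\{s_{(j)}e^{bX_{(j)}}\}$. These are bounded by $C$. By (2.5),

$$E_j\{s_{(j)}e^{bX_{(j)}}\}=\gamma_j\sum_i(w^0_{ji}-\tilde w_{ji})e^{\beta X_{ji}}r_{ji}. \tag{6.7}$$

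Since $\sum_i|w^0_{ji}-\tilde w_{ji}|\le2h_j$, we have

$$|\delta_j-s_{(j)}|\le C(h_j+|b|). \tag{6.8}$$

We also have the identity $w^0-\tilde w=2\phi^0w^0-(\phi^0)^2(w^0+\tilde w)$ and the bound $\sum_i(\phi^0_{ji})^2(w^0_{ji}+\tilde w_{ji})\le2h_j^2$. Hence $E_j(\phi^0_{(j)})^2\le Ch_j^2$, and (6.7) differs from $2E_j\{r_{(j)}\phi^0_{(j)}\}$ by at most $C(h_j^2+b^2)$.

Apply (6.1) to $\pm r_{(j)}\phi^0_{(j)}$ and to $(\phi^0_{(j)})^2$, and use (6.6). With probability at least $1-3e^{-x}$, all partial sums of (6.7) are then bounded in absolute value by $C(\sum_jh_j^2+k+L^2+mb^2+x)$. Theorem 1 and $|e^{bX}-1-bX|\le Cb^2$ finish the proof. $\square$

**Proof of Corollary 1.** After the last failure, continue both $s_{(j)}$ and $\delta_j$ with the same independent random signs. The level $B_*$ is then reached at a bounded stopping index $l^*$. By (6.8) and Theorem 1, $\sum_{j\le l^*}\delta_j^2/B_*\to1$ in probability.

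A martingale array converges to $N(0,1)$ if its increments are bounded by constants tending to zero and their sum of squares tends to one in probability (McLeish, 1974). Thus $M_{l^*}/B_*^{1/2}$ is asymptotically standard normal. On $\{l^*\le J\}$, Theorem 2 shows that $\sum_{j\le l^*}s_{(j)}$ differs from $M_{l^*}$ by $o_P(B_*^{1/2})$. $\square$

**Proof of Theorem 3.** We first check that (3.1) can be met. Treating $p\ge n^{1/4}$ and $p<n^{1/4}$ separately shows that $k=o(\sqrt n)$.

Next, $\rho(m)=E\{N_1(\tau)/(1+\sum_{i=2}^mW_i)\}$, where $W_i$ is the hazard of subject $i$ relative to subject 1 at the failure time of subject 1. Given subject 1, the $W_i$ are independent and identically distributed. For $m\ge3$ we have $n-1\le(2L+2)(m-1)$. The inequality $1+\sum_l y_l\le\prod_l(1+y_l)$ for $y_l\ge0$, applied to blocks of $m-1$ terms, and Jensen's inequality now give $\rho(m)^{2L+2}\le\rho(n)$. So (3.1) holds for each fixed $L$, and hence when $L$ grows slowly enough.

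Within a group, let $\mathcal Z$ be generated by all the $\mathcal Z_i$. We use two facts.

- (F1) Given $\mathcal Z$, the exposure paths are independent, and $X_{(j)}$ has conditional variance $v_{i_j}$.
- (F2) The quantities $J$, $i_j$ and $w_{ji}(\eta)$ are $\mathcal Z$-measurable. For fixed $\beta$, the forecast $\tilde w_{ji}$ and the test arrays at failure $j$ depend only on $\mathcal Z$ and $X_{(1)},\dots,X_{(j-1)}$.

*Step 1: the initial estimator.* We show that $(\tilde\beta-\beta_0)^2=O_P(k/m)$. In the group $I_0$, put

$$G(\beta)=\sum_j\log\frac{\pi_{(j)}}{\tilde\pi_{(j)}(\beta)},\qquad H(\beta)=\sum_j\sum_i\{\tilde\pi_{ji}(\beta)^{1/2}-\pi_{ji}^{1/2}\}^2.$$

First take $\beta=\beta^*\in\mathcal B$ with $|b|\le1/n$. Then

$$E_j\{a_j(y_j-1)\}=e^{-K}\gamma_j\sum_ie^{-bX_{ji}}(\tilde w_{ji}-w^0_{ji})\le C/n.$$

Since $a_j\ge e^{-2K}$ and $y-1-\log y\ge0$, (6.3) gives $E\sum_j(y_j-1-\log y_j)\le Ck$. Also, $\tilde\pi_{(j)}/\pi_{(j)}=y_je^{bX_{(j)}}/E_j(y_je^{bX_{(j)}})$, so

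$$E_j\log(\pi_{(j)}/\tilde\pi_{(j)})\le E_j(y_j-1-\log y_j)+2/n.$$

Thus $EG(\beta^*)\le Ck$.

For every $\beta$, $E_j(\tilde\pi_{(j)}/\pi_{(j)})^{1/2}$ equals one minus half the $j$th term of $H(\beta)$. Hence $E\exp[\{H(\beta)-G(\beta)\}/2]\le1$. Sum over $\mathcal B$, apply Jensen's inequality, and use $G(\tilde\beta)\le G(\beta^*)$ to get

$$EH(\tilde\beta)\le2\log|\mathcal B|+EG(\beta^*)\le Ck. \tag{6.9}$$

We now bound $H(\beta)$ from below for fixed $\beta\ne\beta_0$. With $\iota=\sqrt{-1}$, let

$$g_{ji}=\exp\big[\iota\{X_{ji}+b^{-1}\log(\tilde w_{ji}/w^0_{ji})\}\big],\qquad Q_j=\sum_iw^0_{ji}|g_{(j)}-g_{ji}|^2\in[0,4].$$

Writing $t_{ji}=\log(\tilde\pi_{ji}/\pi_{ji})$, we have $g_{ji}=z_je^{\iota t_{ji}/b}$ for some $z_j$ of modulus one. Since $|b|\le2K$,

$$|g_{ji}-z_j|\le\min(2,|t_{ji}/b|)\le C|b|^{-1}|e^{t_{ji}/2}-1|.$$

As $w^0_{ji}\le e^{2K}\pi_{ji}$, it follows that $\sum_jE_jQ_j\le Cb^{-2}H(\beta)$. By (6.1), with probability at least $1-e^{-x}$,

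$$\sum_jQ_j\le Cb^{-2}H(\beta)+4x. \tag{6.10}$$

For a fixed subset $S$ of the group, define

$$Q_j^S=1\{i_j\notin S\}\sum_{i\in S}w^0_{ji}|g_{(j)}-g_{ji}|^2,\qquad D_j^S=1\{i_j\notin S\}\,v_{i_j}\sum_{i\in S}w^0_{ji}.$$

Condition on $\mathcal Z$ and on the exposure paths in $S$, and reveal $X_{(1)},X_{(2)},\dots$ in order. For a random variable $X\in[-1,1]$ with independent copy $X'$, and any complex $z$,

$$E|e^{\iota X}-z|^2\ge\tfrac12E|e^{\iota X}-e^{\iota X'}|^2\ge\tfrac12\operatorname{Var}(X).$$

By (F1) and (F2), the conditional mean of $Q_j^S$ in this filtration is therefore at least $D_j^S/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$E\exp\sum_j(D_j^S/16-Q_j^S/4)\le1.$$

Average over all subsets $S$, and move the average into the exponent by Jensen's inequality. The averages of $Q_j^S$ and $D_j^S$ are $Q_j/4$ and $v_{i_j}(1-w^0_{(j)})/4$. So, with probability at least $1-e^{-x}$,

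$$\sum_jQ_j\ge\frac14\sum_jv_{i_j}(1-w^0_{(j)})-16x. \tag{6.11}$$

The sum on the right does not depend on $\beta$. It equals $m\mathcal I+o_P(m)$, because $0\le v_i\le1$, $v_i=0$ for subjects who do not fail, and $\rho(m)\to0$. Take $x=2\log n$ in (6.10) and (6.11), and use a union bound. With probability tending to one, $H(\beta)\ge C^{-1}m\mathcal I(\beta-\beta_0)^2$ for all $\beta\in\mathcal B$. With (6.9), this proves the claim.

Choose $\Delta$ with $k=o(\Delta)$ and $L\Delta=o(\sqrt n)$. The estimator $\tilde\beta$ is independent of $I_1,\dots,I_L$, and $m(\tilde\beta-\beta_0)^2\le\Delta$ with probability tending to one. It therefore suffices to prove the theorem with $\tilde\beta$ replaced by an arbitrary nonrandom sequence $\beta\in[-K,K]$ satisfying $mb^2\le\Delta$. For such a sequence, Theorem 1 and (3.1) give

$$E\sum_j(h_j^2+b^2)\le C\Delta,\qquad L^6\Delta/m\to0. \tag{6.12}$$

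*Step 2: the slope is at least the variance.* Consider one of the groups $I_1,\dots,I_L$. The function $F_j$ is $e^K$-Lipschitz, and $|c_j|\le2e^KL$. Hence $|\tilde c_j-L\bar r_j|\le C|\xi_j|/L$. Also, $|E_jr_{(j)}-\gamma_j\bar r_j|\le C(h_j+|b|)$. It follows that

$$E_j\{r_{(j)}\tilde c_j\}\ge e^{-K}L\bar r_j^2-C|\xi_j|/L-CL(h_j+|b|).$$

Taking $f=0$ in (6.5) gives $\sum_jr_{(j)}\mu_{(j)}\ge-6m/L$. Insert these two bounds into (6.4) and use (6.12):

$$e^{-K}L\,E\sum_j\bar r_j^2-o(m)\le E\sum_j\{r_{(j)}X_{(j)}-r_{(j)}^2\}\le m/4.$$

Thus $E\sum_j\bar r_j^2=O(m/L)$. Since $|s_{(j)}-r_{(j)}|\le e^K|\bar r_j|$, we conclude that

$$E\sum_j|s_{(j)}-r_{(j)}|=o(m),\qquad E\sum_js_{(j)}X_{(j)}\ge E\sum_js_{(j)}^2-o(m). \tag{6.13}$$

*Step 3: the variance is at least the information.* Fix a subject $i$. Condition on $\mathcal Z$ and on the exposure paths of all other subjects, and suppose that $i=i_j$. By (F2), the forecasts and test arrays up to failure $j$ are now fixed. For $l\le j$, the array $\mu_l$ is a function of the earlier outputs $c_{l'}+L^{-2}\xi_{l'}$, $l'<l$.

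Given those outputs, replacing $X_{li}$ by zero changes $F_l$ by at most $4e^K\tilde w_{li}$, where $\tilde w_{li}=0$ if $i$ is not at risk. The map $c\mapsto c-LF_l(c)$ has slope at least one, so $c_l$ changes by at most $4e^KL\tilde w_{li}$.

Let $P_X$ be the law of the first $j$ outputs given the exposure path of subject $i$. Let $P_0$ be their law when that path is replaced by zero. By the chain rule for Kullback–Leibler divergence,

$$\mathrm{KL}(P_X,P_0)\le CL^6\sum_{l\le j}\tilde w_{li}^2.$$

Let $z$ be the truncation of $\mu_{ji}+\tilde c_j$ to $[-1,1]$. It is a function of these outputs, and $r_{(j)}^2\ge(X_{(j)}-z)^2$. If the outputs had law $P_0$, then $z$ would be independent of $X_{(j)}$, and this square would have mean at least $v_i$ by (F1). The square is at most 4, so Pinsker's inequality shows that the conditional mean of $r_{(j)}^2$ is at least $v_i-CL^3(\sum_l\tilde w_{li}^2)^{1/2}$. Summing over subjects and using the Cauchy–Schwarz inequality gives

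$$E\sum_jr_{(j)}^2\ge m\mathcal I-CL^3\Big(mE\sum_j\sum_i\tilde w_{ji}^2\Big)^{1/2}.$$

Finally, $\sum_i\tilde w_{ji}^2\le2\sum_i(w^0_{ji})^2+8h_j^2\le CE_j\pi_{(j)}+8h_j^2$. By (3.1), (6.12) and (6.13),

$$E\sum_js_{(j)}^2\ge m\mathcal I-o(m). \tag{6.14}$$

*Step 4: the limit.* Let $d$ be arbitrary, and put $A^+=\sum s_{(j)}X_{(j)}^{\rm T}$, summed over the $L$ groups. Since $Lm/n\to1$, (6.13) and (6.14) give

$$EA_{uu}\ge EB_{uu}-o(n),\qquad EB_{uu}\ge n\mathcal I_u-o(n). \tag{6.15}$$

For $u'\ne u$, applying (6.5) to the additional test arrays gives $|\sum_jr_{(j),u}X_{(j),u'}|\le CL^2\sqrt n=o(m)$ in each group. By (6.13), the off-diagonal entries of $EA^+$ are therefore $o(n)$. For any vector $a$, the Cauchy–Schwarz inequality gives $\|a^{\rm T}EA^+\|_2^2\le dn\,a^{\rm T}(EB)a$. Thus the eigenvalues of $EA/n$ and $EB/n$ are bounded away from zero and infinity.

Each of $A$ and $B$ is a sum of $L$ independent terms bounded by $Cm$. Hence $A=EA+o_P(n)$ and $B=EB+o_P(n)$.

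Let $M^{(l)}\in\mathbb R^d$ collect the final values of the martingales of Theorem 2 in group $I_l$. Integrating the tail bound of that theorem gives

$$E\Big\|U+Ab-\sum_{l=1}^LM^{(l)}\Big\|_2\le CL(\Delta+L^2)=o(\sqrt n).$$

The $M^{(l)}$ are independent and identically distributed with mean zero. By (6.8) and (6.12), their sum has covariance $EB+o(n)$. Their bounded increments give $E\|M^{(l)}\|_2^4\le Cm^2$, so Lyapunov's ratio is $O(1/L)$. The central limit theorem now yields

$$(EB)^{-1/2}(U+Ab)\xrightarrow{\mathcal D}N(0,I_d).$$

Since $\hat\beta-\beta_0=A^{-1}(U+Ab)$, Slutsky's theorem proves the normal limit. The variance bound follows from (6.15) and $\hat\Sigma_{uu}=nB_{uu}/A_{uu}^2$. $\square$

**Proof of Proposition 1.** (a) At the $l$th failure counted from the last, at least $l$ subjects are at risk. The corresponding $\pi_{(j)}$ is thus at most $Ce^{2R}/l$. Sum over $l$.

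(b) Partition $[-R,R]$ into at most $3R$ intervals of length at most one. Suppose that $m_g$ subjects have $\eta_0^{\rm T}Z_i$ in the $g$th interval. At the $l$th last failure among them, $\pi_{(j)}\le C/l$. These subjects therefore contribute at most $C\sqrt{m_g}$ to $\sum_j\pi_{(j)}$, and $\sum_g\sqrt{m_g}\le(3Rm)^{1/2}$. Each remaining subject contributes at most one.

(c) Condition on $(Z,X_{-u})$ and on an observed failure at time $t$. Relative to its law given $(Z,X_{-u})$, the variable $X_u$ then has density proportional to

$$\exp(\beta_{0u}x-\Gamma e^{\beta_{0u}x}),\qquad \Gamma=\exp(\theta_0^{\rm T}V-\beta_{0u}X_u)\int_0^t\lambda_0(s)\,ds.$$

For a failing subject $i$, we have $\Gamma\le e^K\Lambda_i(\tau)$. Also, $E\Lambda_i(\tau)=EN_i(\tau)\le1$. So with probability at least $\epsilon/2$, a failure is observed and $\Gamma\le2e^K/\epsilon$. On this event the normalized density is bounded below by a positive constant depending only on $\epsilon$ and $K$. The same then holds for the conditional variance. $\square$

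**Proof of Theorem 4.** We use the baseline hazard to give most subjects an incidental parameter of their own, as in Neyman and Scott (1948). Let $G=\lceil(nR)^{1/2}\rceil$ and $\sigma=R/(2G)$. Then $\sigma\ge(R/n)^{1/2}/4$ and $n/G\le(n/R)^{1/2}$.

Divide $(0,1]$ into $G$ equal cells, and let $Z$ be uniform on their midpoints. A subject *belongs* to the cell that contains its value of $Z$. Set $\lambda_0(t)=R\exp(Rt+\varepsilon_g)$ on cell $g$, and $\lambda_0(t)=e^R$ on $(1,2]$. The last piece ensures that $P\{N(\tau)=1\}\ge1/3$ for every $(\varepsilon_g)$ and $|\beta_0|\le1/2$.

Give the $\varepsilon_g$ independent normal priors with mean zero and variance $\sigma$. Let $P^0$ and $P^b$ be the resulting laws of the sample when $\beta_0=0$ and when $\beta_0=b\in(0,1/2]$.

Under $P^0$, the expected cumulative hazard of a subject before its own cell is at most $e^{\sigma/2}e^{-\sigma}$. Its cumulative hazard within that cell is $e^{\varepsilon_g}(e^\sigma-e^{-\sigma})$. Since $e^{-y}\le1/y$, it survives the cell with probability at most $e^{\sigma/2}/(e^\sigma-e^{-\sigma})$. So it fails outside its own cell with probability at most $C/\sigma$. Another subject belongs to the same cell with probability at most $n/G$.

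Condition on the covariates. Let $x_g$ be the exposure of the first subject belonging to cell $g$, or zero if there is none. Let $x(t)=x_g$ on cell $g$, and $x(t)=0$ on $(1,2]$. Put $\varepsilon'_g=\varepsilon_g+\beta_0x_g$. The divergence between the two laws of $(\varepsilon'_g)$ is at most $nb^2/(2\sigma)$.

Given $(\varepsilon'_g)$, the log ratio of the two hazards of subject $i$ is $D_i(t)=b\{X_i-x(t)\}$. That subject contributes divergence $E\int(e^{D_i}-1-D_i)\,dN_i$. The integrand is at most $4b^2$, and it vanishes if the subject is alone in its cell and fails there. By the chain rule and data processing,

$$\mathrm{KL}(P^0,P^b)\le Cnb^2(\sigma^{-1}+n/G)\le Cnb^2(n/R)^{1/2},$$

where $C$ is an absolute constant. Take $b=2c_0n^{-1/2}(R/n)^{1/4}$ with $c_0$ small. Pinsker's inequality then bounds the total variation distance by $1/2$. The two error probabilities of any test between $P^0$ and $P^b$ thus sum to at least $1/2$. Applying this to the test $1\{\check\beta>b/2\}$ proves the theorem. $\square$

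**Proof of Proposition 2.** For the whole sample, $\theta_0^{\rm T}\ddot\ell(\theta_0)\theta_0$ is $n^{-1}$ times the sum over $j$ of the variance of $\log\pi_{ji}$ when $i$ is drawn from $\pi_{j\cdot}$. Under this law, $-\log\pi_{ji}$ exceeds $\log n+x$ with probability at most $e^{-x}$. Its second moment is therefore at most $(2+\log n)^2$. Since $J\le n$, taking $b=\theta_0$ in the definition of $\kappa$ proves the first claim. The second follows by comparing the penalized criterion with its value at zero, because $\ell\ge0$ and $\ell(0)\le\log n$. $\square$
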